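# RANDOMIZED STATIONARY POLICIES DETERMINE LONG-RUN DISCOUNTING IN SEMI-MARKOV CONTROL MODELS WITH DISCOUNT RATES OF EITHER SIGN

Claude

*Autonomous unpublished manuscript*

This paper studies semi-Markov control models on Borel spaces whose discount rate depends on the control and may be unbounded and negative. The standing hypotheses are measurability and a finite one-step discounted expectation for a function $W$ that bounds the cost. We prove that, from each initial state, the exponential growth rate per transition of the expected discounted value of $W$ has the same supremum over all policies as over the randomized stationary ones. Hence a weight function satisfying the classical contraction condition exists if and only if the growth rates of these policies are bounded by a constant less than one. With compact control sets, a continuous transition law and a one-step bound by a multiple of $W$, it suffices that each deterministic stationary policy have spectral radius less than one. For a Vasicek rate with parameters controlled in a box, and regular sojourn times, we find the threshold for the mean level above which every model is contracting and below which some model has infinite cost. We also show that randomized stationary policies are $\epsilon$-optimal, from a given state, for the risk-seeking upper average reward of any Borel model with rewards bounded above.

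*Keywords:* semi-Markov control, negative discount rates, stationary policies, joint spectral radius, Vasicek model

*Classification:* 93E20, 90C40, 49L20

## 1. INTRODUCTION

Discounted dynamic programming rests on a contraction, in the supremum norm for bounded costs [6] and in a weighted norm for unbounded ones [24], [14]. Random discount rates were considered in [10]. García and González-Hernández [8] proposed a semi-Markov model in which the controller, for instance a large investor, influences a rate that oscillates around an ideal value. Their motivating example is the Vasicek equation [22]. That process takes negative values with no lower bound, and in [8] it is replaced by its conditional mean and confined to a positive compact interval.

If the rate can be negative, a single transition may increase the discount factor, and one can only ask for discounting in the long run. For exogenous rates this is a condition on one linear operator [20], [21]. The recent preprint [9] treats state- and action-dependent rates under long-run discount conditions. Optimality without contraction is studied in [16], and controlled diffusions with a rate of changing sign in [5].

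When the rate is controlled, the contraction condition restricts all policies at once, including those that depend on time and on the past. For finite models, Veinott [23] showed that it is enough to examine the stationary policies one at a time; see also [7], and [3] for general families of matrices. For countable spaces, van Hee and Wessels [12] characterized the required weight functions by drift, lifetime and spectral conditions. Transient Borel models go back to Pliska [17], and the version in [14, Section 9.6] assumes a bound that is uniform over states and policies. The infinite-dimensional spectral results of [1] and [2] use compactness or quasi-compactness.

We show here that stationary policies decide the question on arbitrary Borel spaces. Let $W$ bound the cost, and assume that its one-step discounted expectation is finite. Let $\varrho(\pi,s)$ be the exponential growth rate, per transition, of the expected discounted value of $W$ under the policy $\pi$ from the state $s$. Our main result, Theorem 4.3, states that

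$$\sup_{\pi\ \text{arbitrary}}\varrho(\pi,s)=\sup_{\varphi\ \text{randomized stationary}}\varrho(\varphi,s)\qquad\text{for every } s. \tag{1}$$

No compactness, continuity, recurrence or uniform bound is assumed. To our knowledge this is new. The analogue of (1) for the ordinary average reward is false already on countable spaces [19].

From (1) we obtain a necessary and sufficient condition for the existence of a contracting weight (Theorem 4.5). Under compactness, continuity and a one-step bound, we also prove the full Borel version of Veinott's theorem, with deterministic policies and no margin (Theorem 4.7). The proofs combine a gliding hump construction, in the spirit of Ornstein's patching of stationary strategies [15], with a decomposition of paths into boundedly many pieces, each confined to a set of small measure.

Section 2 describes the model, and Section 3 contains two finite horizon estimates. Section 4 proves the main theorems. Section 5 treats the Vasicek equation itself, with controlled parameters. Section 6 shows that the hypotheses cannot be weakened in three natural ways.

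## 2. CONTROL MODEL

A function $u$ on a Borel space is *upper semianalytic* (u.s.a.) if all the sets $\{u>t\}$ are analytic, and *lower semianalytic* if $-u$ is u.s.a. We use the following facts [4, Lemma 7.30 and Propositions 7.47, 7.48, 7.50]. The u.s.a. functions are stable under sums, limits of sequences, multiplication by nonnegative Borel functions, integration against Borel stochastic kernels, and maximization over the sections of a Borel set. A finite supremum of the last kind is attained within any $\epsilon>0$ by a universally measurable selector.

The semi-Markov control model (SMCM) is

$$\big(S,\ A,\ \{A(s)\mid s\in S\},\ P,\ c\big), \tag{2}$$

where:

- $S$ is a Borel space. A point $s=(x,r)$ consists of the state of the system and the current discount rate.
- $A$ is the Borel space of controls, and $A(s)$ is the set of controls admissible at $s$. The set $\mathbb K:=\{(s,a)\mid a\in A(s)\}$ is Borel.
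- $P(ds',dt,di\mid s,a)$ is a Borel stochastic kernel on $S\times(0,\infty)\times\mathbb R$ given $\mathbb K$. It is the joint law of the next state, the sojourn time $\delta$, and the rate $I$ accumulated during the sojourn.
- The Borel function $c:\mathbb K\to\mathbb R$ is the expected cost of a sojourn, discounted to its beginning.

The *discounted kernel* is

$$K(B\mid s,a):=\int e^{-i}\,1_B(s')\,P(ds',dt,di\mid s,a).$$

We write $Ku(s,a)$ for the integral of $u$ against it.

**Assumption 2.1.** The set $\mathbb K$ contains the graph of a Borel map from $S$ to $A$. A Borel function $W:S\to(0,\infty)$ is given, with $|c(s,a)|\le W(s)$ and $KW(s,a)<\infty$ on $\mathbb K$.

This assumption is in force throughout.

### 2.1. Interpretation

At the state $s_n$ a control $a_n$ is chosen, the cost $c(s_n,a_n)$ is incurred, and $(s_{n+1},\delta_{n+1},I_{n+1})$ is drawn from $P(\cdot\mid s_n,a_n)$. The discount factor at step $n$ is

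$$D_0:=1,\qquad D_n:=\exp(-I_1-\dots-I_n).$$

In [8], $I_{n+1}=r_n\delta_{n+1}$ and $r_{n+1}$ is given by a recursion. A recursion that depends on $n$ is covered by including $n$ in the state. In Section 5, $I_{n+1}$ is the integral of a diffusion over the sojourn.

### 2.2. Histories and policies

A *policy* $\pi$ chooses $a_n\in A(s_n)$ by a universally measurable stochastic kernel, given all the previous states, controls, sojourn times and accumulated rates. The set of policies is $\Pi$, and $E^\pi_s$ is the expectation when $s_0=s$.

The set $\Phi$ of *randomized stationary* policies consists of the Borel stochastic kernels $\varphi(da\mid s)$ concentrated on $A(s)$. Its subset $\mathbb F$ of *deterministic stationary* policies consists of the Borel selectors. For $\varphi\in\Phi$ put

$$K_\varphi(\cdot\mid s):=\int K(\cdot\mid s,a)\,\varphi(da\mid s).$$

Then $E^\varphi_s[D_nW(s_n)]=K_\varphi^nW(s)$.

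### 2.3. Growth rates

**Definition 2.2.** For a sequence $(z_n)$ in $[0,\infty]$ let

$$\operatorname{gr}(z_n):=\inf\Big\{t>0\ \Big|\ \sum_n t^{-n}z_n<\infty\Big\},\qquad\inf\emptyset:=\infty .$$

When all the terms are finite, this equals $\limsup z_n^{1/n}$. The *growth rate* of $\pi$ at $s$ is

$$\varrho(\pi,s):=\operatorname{gr}\big(E^\pi_s[D_nW(s_n)]\big).$$

**Remark 2.3.** Replacing $K(ds'\mid s,a)$ by $W(s')K(ds'\mid s,a)/W(s)$ reduces statements about growth to the case $W\equiv1$. Replacing $K$ by $K/t$ divides all growth rates by $t$.

When $W\equiv1$ we put

$$U^\varphi:=\sum_{n\ge0}K_\varphi^n1 .$$

This is the total mass of the finite paths $(s_0,\dots,s_n)$, $n\ge0$, from a given $s_0$, under the measures $K_\varphi(ds_1\mid s_0)\cdots K_\varphi(ds_n\mid s_{n-1})$.

## 3. THE FINITE HORIZON SEMI-MARKOV CONTROL PROBLEM

For a u.s.a. function $u:S\to[0,\infty]$ define

$$Hu(s):=\sup_{a\in A(s)}Ku(s,a).$$

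The operator $H$ preserves this class. It is monotone, subadditive and positively homogeneous.

**Lemma 3.1.** For all such $u$, all $\pi\in\Pi$ and all $n$, we have $E^\pi_s[D_nu(s_n)]\le H^nu(s)$.

*Proof.* Conditioning on the history up to $a_{n-1}$ gives

$$E^\pi_s[D_nu(s_n)]=E^\pi_s[D_{n-1}Ku(s_{n-1},a_{n-1})]\le E^\pi_s[D_{n-1}Hu(s_{n-1})].$$

Now use induction. □

**Lemma 3.2.** Let $W\equiv1$ and $\bar s\in S$. Then $H^N1(\bar s)\le2\sup_{f\in\mathbb F}U^f(\bar s)$ for every $N$.

*Proof.* We may assume that the right side is finite. For $M\ge1$, let $\tilde K$ equal $K$ at the pairs where $K1\le M$, and zero elsewhere. Let $\tilde H$ be the corresponding operator. By monotone convergence, $\tilde H^N1\uparrow H^N1$ as $M\to\infty$. It therefore suffices to bound $\tilde H^N1(\bar s)$.

The function $w:=\max_{0\le n\le N}\tilde H^n1$ is bounded and u.s.a., and $w\le1+\tilde Hw$. Choose a universally measurable selector $f'$ with $w\le2+\tilde K_{f'}w$. Iteration gives

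$$w(\bar s)\le2\sum_{n<j}\tilde K_{f'}^n1(\bar s)+\|w\|_\infty\,\tilde K_{f'}^j1(\bar s). \tag{3}$$

Some $f\in\mathbb F$ agrees with $f'$ almost everywhere for the finite measure $\sum_n(2M)^{-n}\tilde K_{f'}^n(\cdot\mid\bar s)$; on the exceptional set we use the selector of Assumption 2.1. Replacing $f'$ by $f$ does not change (3). Since $\tilde K\le K$ and $U^f(\bar s)<\infty$, the last term of (3) tends to zero as $j\to\infty$. □

## 4. THE INFINITE HORIZON SEMI-MARKOV CONTROL PROBLEM

### 4.1. Growth under stationary policies

By Lemma 3.2, what we need is a uniform boundedness principle on $\Phi$. For $\psi\in\Phi$ and a Borel set $B$, let

$$\Gamma_{\psi,B}:=\sum_{n\ge1}K_\psi(1_BK_\psi)^{n-1}1 .$$

This is the mass of the paths with at least one step whose intermediate states all lie in $B$. The first and last states are unrestricted.

The next lemma shows that large values of $U^\psi$ can always be detected on sets of small measure.

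**Lemma 4.1.** Let $W\equiv1$, $\bar s\in S$ and $\beta>1$. Suppose that $\sum_n\beta^nK_\psi^n1(\bar s)<\infty$ for each $\psi\in\Phi$. Let $\mu$ be a finite measure with $\mu(\{\bar s\})\ge1$. If there are $\alpha\in(0,1)$ and $L<\infty$ such that

$$\int\Gamma_{\psi,B}\,d\mu\le L\qquad\text{whenever }\psi\in\Phi\text{ and }\mu(B)\le\alpha, \tag{4}$$

then $\sup_{\psi\in\Phi}U^\psi(\bar s)<\infty$.

*Proof.* Fix $\psi$, and put $h:=U^\psi$ and $w:=\sum_n\beta^nK_\psi^n1$. Then

$$1\le h\le w,\qquad h=1+K_\psi h,\qquad w=1+\beta K_\psi w .$$

The set $\{w<\infty\}$ contains $\bar s$ and is closed under $K_\psi$, so we work on this set. Let $g:=w/h$.

*Step 1: few steps meet a given level of $g$.* Divide the measure on finite paths from $\bar s$ by its total mass $h(\bar s)$. The result is the law of a Markov chain which, at $s$, stops with probability $1/h(s)$ and moves according to $h(s')K_\psi(ds'\mid s)/h(s)$. Give $g$ the value zero after stopping. The conditional mean of the next value of $g$ is then

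$$K_\psi w(s)/h(s)\le g(s)/\beta .$$

Fix $\ell>0$, and let $\tau$ be the first time at which $g\le\ell$. By the strong Markov property and Markov's inequality, the probability that $\tau<\infty$ and $g\ge\ell$ at time $\tau+n$ is at most $\beta^{-n}$.

Say that a step $(s_t,s_{t+1})$ *meets* $\ell$ if $\ell$ lies in the closed interval with ends $g(s_t)$ and $g(s_{t+1})$. Apart from the step that ends at $\tau$, every such step has an end point, at a time not earlier than $\tau$, where $g\ge\ell$. Each time belongs to at most two steps. So the expected number of steps that meet $\ell$ is at most

$$C_\beta:=1+\frac{2\beta}{\beta-1}.$$

*Step 2: bands of small measure.* Let $J:=\lceil2\mu(S)/\alpha\rceil$. Using quantiles of $g$ under $\mu$, choose at most $J$ levels so that each complementary open interval has a preimage under $g$ of $\mu$-measure at most $\alpha/2$. Call these preimages *bands*. There are at most $J+1$ of them.

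Call a step a *cut* if it meets one of the chosen levels. Any other step has both ends in one band. Let $b_i$ be the unnormalized mass of the paths from $\bar s$ with at most $i$ cuts. For $N:=\lceil2JC_\beta\rceil$, Step 1 and Markov's inequality give

$$h(\bar s)\le2b_N. \tag{5}$$

Since $\mu(\{\bar s\})>\alpha/2$, the point $\bar s$ lies in no band. Hence every first step is a cut, and $b_0=1$.

*Step 3: a recursion for $b_i$.* Let $\nu_i$ be the distribution of the last state of the paths with at most $i$ cuts. Its mass is $b_i<\infty$. The Lebesgue decomposition of $\nu_i$ and Markov's inequality provide a Borel set $F$ such that

$$\mu(F)\le\alpha/2,\qquad \nu_i\le(2b_i/\alpha)\,\mu\quad\text{on }S\setminus F .$$

In particular $\bar s\notin F$.

Take a path $(s_0,\dots,s_n)$ with exactly $i+1$ cuts, the last one being $(s_t,s_{t+1})$. Let $j$ be the last time not later than $t$ with $s_j\notin F$. The initial part $(s_0,\dots,s_j)$ has at most $i$ cuts. The intermediate states of the final part $(s_j,\dots,s_n)$ lie in $F\cup O$ for a single band $O$. Since $\mu(F\cup O)\le\alpha$, condition (4) yields

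$$b_{i+1}-b_i\le\sum_O\int_{S\setminus F}\Gamma_{\psi,F\cup O}\,d\nu_i\le\frac{2(J+1)L}{\alpha}\,b_i .$$

Together with (5), this gives $U^\psi(\bar s)\le2\big(1+2(J+1)L/\alpha\big)^N$. The bound does not depend on $\psi$. □

**Proposition 4.2.** Let $W\equiv1$, $\bar s\in S$ and $\beta>1$. If

$$\sum_n(n+1)\beta^nK_\varphi^n1(\bar s)<\infty\qquad\text{for each }\varphi\in\Phi, \tag{6}$$

then $\sup_{\varphi\in\Phi}U^\varphi(\bar s)<\infty$.

*Proof.* Suppose that the supremum is infinite. We construct one policy that violates (6). Fix numbers $\epsilon_k>0$ with $\sum_{k\ge1}\epsilon_k=1-1/\beta$. We choose inductively policies $\psi_k\in\Phi$, Borel sets $B_k$ and finite measures $\lambda_k$.

Given $\psi_1,\dots,\psi_{k-1}$, put

$$R_k:=\sum_{j<k}\epsilon_jK_{\psi_j},\qquad\mu_k:=\sum_{n\ge0}R_k^n(\cdot\mid\bar s).$$

We have $R_k\le K_\varphi$ for some $\varphi\in\Phi$, so $\mu_k$ is finite. Also $\mu_k(\{\bar s\})\ge1$, and the $\mu_k$ increase with $k$.

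Assume inductively that $\lambda_j\ll\mu_k$ for $j<k$. Choose $\alpha_k\in(0,1)$ so that $\mu_k(B)\le\alpha_k$ implies $\lambda_j(B)\le2^{-k}$ for all $j<k$. By Lemma 4.1, there are $\psi_k$ and $B_k$ with

$$\mu_k(B_k)\le\alpha_k,\qquad\epsilon_k\int\Gamma_{\psi_k,B_k}\,d\mu_k>k+1 .$$

Let $m_k$ be the measure

$$\epsilon_k\,\mu_k(ds_0)\,K_{\psi_k}(ds_1\mid s_0)\cdots K_{\psi_k}(ds_n\mid s_{n-1})$$

on the paths with $1\le n\le n_k$ and $s_1,\dots,s_{n-1}\in B_k$. Take $n_k$ so large that its mass exceeds $k+1$. Define $\lambda_k(B)$ as the $m_k$-integral of the number of intermediate states that lie in $B$. For every $n$,

$$\mu_kK_{\psi_k}^n\le\epsilon_k^{-n}\mu_{k+1}R_{k+1}^n\le\epsilon_k^{-n}\mu_{k+1}.$$

Hence $m_k$ and $\lambda_k$ are finite, and $\lambda_k\ll\mu_{k+1}$. This completes the induction.

The sets $C_k:=B_k\setminus\bigcup_{j>k}B_j$ are disjoint, and $\lambda_k\big(\bigcup_{j>k}B_j\big)\le1$. So the paths whose intermediate states all lie in $C_k$ have $m_k$-mass at least $k$.

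Let $\chi\in\Phi$ equal $\psi_k$ on $C_k$ for each $k$, and $\psi_1$ elsewhere. Define

$$\varphi:=\beta^{-1}\chi+\sum_{k\ge1}\epsilon_k\psi_k\in\Phi .$$

For each $k$ we have $K_\varphi\ge R_k$ and $K_\varphi\ge\epsilon_kK_{\psi_k}$ everywhere, and $\beta K_\varphi\ge K_{\psi_k}$ on $C_k$. Therefore

$$k\le\epsilon_k\int\Gamma_{\psi_k,C_k}\,d\mu_k\le\sum_{i\ge0}\sum_{n\ge1}\beta^{n-1}K_\varphi^{i+n}1(\bar s)\le\sum_n(n+1)\beta^nK_\varphi^n1(\bar s).$$

Since $k$ is arbitrary, this contradicts (6). □

**Theorem 4.3.** Under Assumption 2.1, for every $s\in S$,

$$\sup_{\varphi\in\Phi}\varrho(\varphi,s)=\sup_{\pi\in\Pi}\varrho(\pi,s)=\operatorname{gr}\big(H^nW(s)\big).$$

*Proof.* By Lemma 3.1, each quantity is at most the next one. Let $t$ be a finite number larger than the first. By Remark 2.3 we may assume $W\equiv1$ and $t=1$. Then (6) holds at $s$ for some $\beta>1$. Proposition 4.2 and Lemma 3.2 show that $\sup_nH^n1(s)<\infty$. So the third quantity is at most $t$. □

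**Corollary 4.4.** Consider a Markov control model on Borel spaces that admits a Borel selector, with a Borel reward $R:\mathbb K\to\mathbb R$ bounded above. For each $s$, the supremum of

$$\limsup_{n\to\infty}\frac1n\log E^\pi_s\exp\sum_{t<n}R(s_t,a_t)$$

over all policies equals its supremum over the randomized stationary policies.

*Proof.* Apply Theorem 4.3 with $I_{t+1}=-R(s_t,a_t)$ and $W\equiv1$. □

### 4.2. Dynamic programming and $\epsilon$-optimal policies

Whenever the series converges absolutely in mean, define

$$J(\pi,s):=E^\pi_s\sum_{n\ge0}D_nc(s_n,a_n),\qquad J^*(s):=\inf_{\pi\in\Pi}J(\pi,s).$$

The Bellman operator is $Tu(s):=\inf_{a\in A(s)}[c(s,a)+Ku(s,a)]$, and $\|u\|_V:=\sup|u|/V$. Put

$$\varrho_\Phi:=\sup\{\varrho(\varphi,s)\mid\varphi\in\Phi,\ s\in S\}.$$

**Theorem 4.5.** Under Assumption 2.1, the following are equivalent.

(a) $\varrho_\Phi<1$. That is, for some $\beta>1$, the sum $\sum_n\beta^nE^\varphi_s[D_nW(s_n)]$ is finite for each $\varphi\in\Phi$ and each $s$.

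(b) There are a finite u.s.a. function $V\ge W$ and $\gamma<1$ such that

$$KV(s,a)\le\gamma V(s)\qquad\text{on }\mathbb K. \tag{7}$$

In that case the infimum of the possible $\gamma$ is $\varrho_\Phi$, and:

1. $T$ is a $\gamma$-contraction on the lower semianalytic functions with finite $V$-norm, and its fixed point is $J^*$.
2. For each $\epsilon>0$, some universally measurable selector $f$ satisfies $J(f,\cdot)\le J^*+\epsilon V$.
3. A policy that is $\epsilon$-optimal at $s$ for the first $N$ costs is $\big(\epsilon+2\gamma^NV(s)/(1-\gamma)\big)$-optimal at $s$ for $J$.

*Proof.* If (7) holds, Lemma 3.1 gives

$$E^\pi_s[D_nV(s_n)]\le\gamma^nV(s)\qquad\text{for all }\pi\in\Pi, \tag{8}$$

so $\varrho_\Phi\le\gamma$. Conversely, let $\gamma>\varrho_\Phi$. By Theorem 4.3, the u.s.a. function $V:=\sum_n\gamma^{-n}H^nW$ is finite everywhere. It satisfies $HV\le\gamma(V-W)$, which gives (7).

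The three consequences are standard. By (7), $T$ is a $\gamma$-contraction on a complete space. Let $u$ be its fixed point. Iterating $u\le c+Ku$ and using (8) gives $u\le J(\pi,\cdot)$ for every $\pi$. Choose a selector $f$ along which $c+Ku\le u+\epsilon(1-\gamma)W$. Iteration gives $J(f,\cdot)\le u+\epsilon V$. This proves 1 and 2. By (8), the costs from step $N$ on contribute at most $\gamma^NV/(1-\gamma)$ in absolute value under any policy, which proves 3. □

Condition (a) asks only that each sum be finite. It contains no bound that is uniform in the policy or in the state.

### 4.3. A prescribed weight

Under the usual compactness conditions, both the margin $\beta$ and the randomization can be removed, provided that each policy is tested in the $W$-norm.

**Assumption 4.6.**

1. $HW\le MW$ for some constant $M$.
2. Each $A(s)$ is compact, and one of the following holds.
   - (S) $a\mapsto K(uW)(s,a)$ is continuous for each $s$ and each bounded Borel $u$.
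   - (W) $W$ is continuous, $s\mapsto A(s)$ is upper semicontinuous, and $K(uW)$ is continuous on $\mathbb K$ for each bounded continuous $u$.

Part 2 is automatic when the sets $A(s)$ are finite. Define the spectral radius of $f\in\mathbb F$ and the joint spectral radius by

$$\rho(f):=\lim_n\|K_f^nW\|_W^{1/n},\qquad\rho^*:=\lim_n\|H^nW\|_W^{1/n}.$$

Both limits exist by submultiplicativity.

**Theorem 4.7.** Under Assumptions 2.1 and 4.6, some $f\in\mathbb F$ has $\rho(f)=\rho^*$. Consequently the following are equivalent.

(a) For each $f\in\mathbb F$ there is a constant $C_f$ with $\sum_nK_f^nW\le C_fW$.

(b) $\rho(f)<1$ for each $f\in\mathbb F$.

(c) Inequality (7) holds for some $\gamma<1$ and some Borel $V$ with $W\le V\le CW$, where $C$ is a constant.

*Proof.* Always $\rho(f)\le\rho^*$. For the first assertion we may therefore assume $\rho^*>0$, and then $W\equiv1$ and $\rho^*=1$.

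Let $\mathcal U$ be the class of bounded nonnegative functions that are Borel in case (S), and upper semicontinuous in case (W). By the selection theorem [13, Proposition D.5], for each $u\in\mathcal U$ we have $Hu\in\mathcal U$, and $Hu=K_fu$ for some $f\in\mathbb F$.

*Step 1: approximate eigenfunctions.* Take $t_k\downarrow1$ with $t_k>1$. Some power of the map $v\mapsto1+Hv/t_k$ is a contraction on $\mathcal U$. Let $v_k$ be the fixed point of this map, and $N_k:=\|v_k\|_\infty$. Since $v_k\ge1$ and

$$Hv_k=t_k(v_k-1)\le t_k(1-1/N_k)v_k,$$

we have $1=\rho^*\le t_k(1-1/N_k)$. Thus $N_k\to\infty$. The functions $w_k:=v_k/N_k$ have supremum one and satisfy, for some $g_k\in\mathbb F$,

$$w_k=N_k^{-1}+t_k^{-1}K_{g_k}w_k. \tag{9}$$

Let $\bar w_k$ be $\sup_{j\ge k}w_j$ in case (S), and its upper semicontinuous envelope in case (W). Then $\bar w_k$ decreases to some $w\in\mathcal U$, and (9) gives

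$$\bar w_k\le\sup_{j\ge k}N_j^{-1}+H\bar w_k .$$

On a compact set, the maxima of a decreasing sequence of upper semicontinuous functions converge to the maximum of the limit. Hence $H\bar w_k\downarrow Hw$, and $w\le Hw=K_fw$ for some $f\in\mathbb F$. If $w\not\equiv0$, this gives $\rho(f)\ge1$.

*Step 2: the case $w\equiv0$.* Now $w_k\to0$ pointwise. Fix $\eta\in(0,1/2)$ and put $B:=\{w_k>\eta\}$. By (9),

$$w_k\le N_k^{-1}+M\eta+t_k^{-1}K_{g_k}(1_Bw_k).$$

Iterate this inequality from a point where $w_k>1/2$. The remainder vanishes because $t_k>\rho^*$. It follows that the paths from that point that stay in $B$ have mass at least $1/[2(N_k^{-1}+M\eta)]$ under $g_k$. Choose first $\eta$ small and then $k$ large. This makes the mass as large as we wish, while $\mu(B)$ is as small as we wish for any given finite measure $\mu$.

We can thus choose successively selectors $f_j$, Borel sets $B_j$, and finite measures $m_j$ of mass greater than $j+1$. Here $m_j$ is the path measure of $K_{f_j}$ from a point $s^j$, restricted to paths of bounded length that stay in $B_j$. Let $\lambda_j(B)$ be the $m_j$-integral of the number of visits to $B$. We require

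$$(\lambda_1+\dots+\lambda_{j-1})(B_j)\le2^{-j}.$$

Let $f\in\mathbb F$ equal $f_j$ on $B_j\setminus\bigcup_{i>j}B_i$ for each $j$, and $f_1$ elsewhere. The paths that meet $\bigcup_{i>j}B_i$ have $m_j$-mass at most one. Hence $U^f(s^j)\ge j$ for every $j$, and so $\rho(f)\ge1$.

*Step 3: the equivalences.* We return to the original kernel and weight. Under (a), the function $v:=\sum_nK_f^nW$ satisfies $K_fv=v-W\le(1-1/C_f)v$, which gives (b). Under (b), the first assertion gives $\rho^*<1$. Then $V:=\sum_n\gamma^{-n}H^nW$, with $\rho^*<\gamma<1$, satisfies (c). Finally, (c) implies (a) by (8). □

## 5. AN EXAMPLE OF A SMCM WITH VASICEK DISCOUNT RATES

Let $S=X\times\mathbb R$, with $X$ a Borel space. Given $(x,r,a)$, the pair $(x',\delta)$ is drawn from a Borel kernel, and $G(\cdot\mid x,r,a)$ denotes the distribution of $\delta$. During the sojourn the rate follows

$$dr_t=\kappa(\theta-r_t)\,dt+\sigma\,d\xi_t,\qquad r_0=r, \tag{10}$$

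where $\xi$ is an independent Brownian motion. We set $I=\int_0^\delta r_t\,dt$ and $r'=r_\delta$. The parameters are Borel functions of $(x,r,a)$ with values in a box,

$$\kappa\in[\kappa_1,\kappa_2],\qquad\theta\in[\theta_1,\theta_2],\qquad\sigma\in[\sigma_1,\sigma_2],$$

where $\kappa_1>0$, $\sigma_1\ge0$ and $\sigma_2>0$. This is the equation of [8, Section 5], with its noise retained. Let

$$y:=\theta-\frac{\sigma^2}{2\kappa^2}$$

be Vasicek's long yield [22] for the current parameters.

**Assumption 5.1.**

1. (Regularity) There are $t_0,\epsilon_0>0$ such that $G(t_0\mid x,r,a)\le1-\epsilon_0$ on $\mathbb K$.
2. The function $\int_0^\infty\int_0^te^{-yv}\,dv\,G(dt\mid x,r,a)$ is bounded on $\mathbb K$.

We take $W(x,r):=1+e^{-br}$, with $b:=2/\kappa_1$. The model is called *contracting* if condition (c) of Theorem 4.7 holds.

**Lemma 5.2.** Under Assumption 5.1 there are $\gamma_0<1$ and $M_0,R<\infty$ such that, with $S_R:=X\times[-R,R]$,

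$$HW\le\gamma_0W+M_01_{S_R}. \tag{11}$$

A bounded immediate cost and a bounded holding cost rate give a cost $c$ bounded by a multiple of $W$.

*Proof.* For $d\ge0$ the Gaussian process (10) satisfies

$$E\exp\Big(-\int_0^tr_v\,dv-d\,r_t\Big)=\exp\big(q_d(t)-p_d(t)\,r\big), \tag{12}$$

where

$$p_d(t)=\frac1\kappa+\Big(d-\frac1\kappa\Big)e^{-\kappa t},\qquad q_d(t)=\int_0^t\Big(\frac{\sigma^2}2p_d^2-\kappa\theta p_d\Big)dv .$$

For $d\in\{0,b\}$ we have $q_d(t)\le Ct$ and $q_d(t)\le C-yt$, uniformly over the box. Since $0\le p_0\le b$, the case $d=0$ and Assumption 5.1.2 give the bound on $c$. The same assumption bounds $\int e^{-yt}G(dt)$.

Choose $t_1\in(0,t_0]$ with $e^{Ct_1}(1-\epsilon_0)<1$. For all $t$ we have $p_0\in[0,b/2]$ and $p_b\in[1/\kappa_2,b]$. For $t\ge t_1$, both lie in $[\eta,b-\eta]$ for some $\eta>0$. Splitting the integral over $\delta$ at $t_1$ gives

$$\frac{KW}{W}\le e^{Ct_1}(1-\epsilon_0)\big(1+e^{-|r|/\kappa_2}\big)+C'e^{-\eta|r|}.$$

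This implies (11). □

After rescaling the cost, Assumptions 2.1 and 4.6.1 therefore hold. Applying $K_f^n$ to (11) and summing gives, for $f\in\mathbb F$,

$$(1-\gamma_0)\sum_nK_f^nW\le W+M_0\sum_nK_f^n1_{S_R}. \tag{13}$$

**Theorem 5.3.** Suppose that Assumptions 5.1 and 4.6.2 hold. The model is contracting if and only if, for each $f\in\mathbb F$, the function $E^f_s\sum_nD_n$ is bounded on every set $X\times[-R',R']$.

*Proof.* Necessity follows from (8). For sufficiency, let $L_f$ be the bound on $S_R$. We have $W\ge1$, and $K_fW\le W$ off $S_R$. So the expected discount factor at the first entrance to $S_R$ is at most $W(s)$, and therefore $\sum_nK_f^n1_{S_R}\le L_fW$. By (13), condition (a) of Theorem 4.7 holds. □

We now look for a condition on the box alone. Put $k(z):=\kappa_1$ for $z<0$ and $k(z):=\kappa_2$ for $z\ge0$. Let $m(dz):=\exp\big(-k(z)z^2/\sigma_2^2\big)dz$, and define

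$$\Lambda:=\sup\Big\{-\int\Big(zg^2+\frac{\sigma_2^2}2(g')^2\Big)dm\ \Big|\ g\in C_c^\infty(\mathbb R),\ \int g^2dm=1\Big\}.$$

**Theorem 5.4.**

(a) If $\theta_1>\Lambda$, every model with parameters in the box that satisfies Assumption 5.1.1 is contracting.

(b) If $\theta_1<\Lambda$, there is such a model, with one system state, two controls and constant sojourn times, in which some $f\in\mathbb F$ has $E^f_s\sum_nD_n=\infty$ for every $s$.

(c) $\Lambda\ge\sigma_2^2/(2\kappa_1^2)$, with equality if and only if $\kappa_1=\kappa_2$.

*Proof.* Consider the symmetric operator

$$\mathcal Lg:=\tfrac12\sigma_2^2g''-k(z)zg'-zg$$

on $L^2(m)$. The operator $-\mathcal L$ is unitarily equivalent to a Schrödinger operator with potential $k^2z^2/(2\sigma_2^2)-k/2+z$, which tends to infinity. So the spectrum is discrete, and $\Lambda$ is the largest eigenvalue of $\mathcal L$. It is simple and has a positive eigenfunction $u$ [18, Theorems XIII.47 and XIII.67]. The coefficients of $\mathcal L$ are continuous, so $u\in C^2$.

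Let $Z^z$ solve $dZ=-k(Z)Z\,dt+\sigma_2\,d\xi$ with $Z_0=z$. The map $z\mapsto Z_t^z$ is increasing and concave, with slope at most $e^{-\kappa_1t}$, as one sees from its Euler approximations. Hence

$$P_t(z):=E\exp\Big(-\int_0^tZ_v^z\,dv\Big)$$

is nonincreasing and convex, and $\log P_t$ is $1/\kappa_1$-Lipschitz. By the Feynman–Kac formula, $e^{-\Lambda t}P_t$ converges in $L^2(m)$ to a positive multiple of $u$. Therefore

$$u''\ge0,\qquad-u/\kappa_1\le u'\le0. \tag{14}$$

We regard $u$ as a function on $S$ through $z=r-\theta_1$. By (14), it is bounded by a multiple of $W$.

(c) For $g(z)=e^{-z/\kappa_1}$,

$$\mathcal Lg=\Big[\frac{\sigma_2^2}{2\kappa_1^2}+\Big(\frac{\kappa_2}{\kappa_1}-1\Big)z^+\Big]g .$$

Since $\int u\,\mathcal Lg\,dm=\Lambda\int ug\,dm$ and $ug>0$, the assertion follows.

(a) By (c), $y\ge\theta_1-\Lambda>0$, so Assumption 5.1.2 holds. We use a convex comparison of the kind introduced by Hajek [11]. All parameters in the box satisfy $\kappa(\theta-r)\ge-k(z)z$. By (14),

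$$\tfrac12\sigma^2u''+\kappa(\theta-r)u'-ru\le\mathcal Lu-\theta_1u=-(\theta_1-\Lambda)u .$$

Itô's formula and the regularity condition give $Hu\le\gamma_1u$, where

$$\gamma_1:=1-\epsilon_0\big(1-e^{-(\theta_1-\Lambda)t_0}\big)<1 .$$

Choose $C$ so that $M_01_{S_R}\le C(1-\gamma_1)u/2$. By (11), the function $V:=W+Cu$ satisfies (7) with $\gamma=\max\{\gamma_0,(1+\gamma_1)/2\}$.

(b) Take $\theta=\theta_1$, $\sigma=\sigma_2$, the two controls $\kappa_1$ and $\kappa_2$, and $\delta\equiv h\le1$. Let $f$ choose $\kappa=k(z_0)$, where $z_t=r_t-\theta_1$. Then $z_t=z_0e^{-\kappa t}+Y_t$, where

$$Y^*:=\sup_{t\le h}|Y_t|\le2\sigma_2\sup_{t\le h}|\xi_t| .$$

Put $e_t:=\exp\big(-\int_0^t(z_v+\Lambda)dv\big)$. By Itô's formula, the process $e_tu(z_t)$ has drift

$$e_t\,\big(k(z_t)-k(z_0)\big)\,z_t\,u'(z_t).$$

Its local martingale part is a martingale, by (14) and Gaussian moment bounds.

The drift vanishes unless $z_t$ and $z_0$ lie on opposite sides of zero. In that case $|z_0|\le e^{\kappa_2}Y^*$, and hence $\sup_{v\le h}|z_v|\le CY^*$. By (14), the drift is then at most $CY^*e^{CY^*}u(z_0)$ in absolute value. The expectation of this bound is at most $C'\sqrt h\,u(z_0)$. The constants do not depend on $z_0$ or $h$. Thus

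$$K_fu\ge e^{(\Lambda-\theta_1)h}\big(1-C'h^{3/2}\big)u\ge u$$

for small $h$. It follows that $\sum_nK_f^nW=\infty$ everywhere, and (13) gives $\sum_nK_f^n1=\infty$. □

**Remark 5.5.** Suppose that $\kappa_1<\kappa_2$ and $\sigma_2^2/(2\kappa_1^2)<\theta_1<\Lambda$. Every fixed choice of parameters in the box then has a positive long yield. Yet a controller who changes only the speed of mean reversion, at sufficiently frequent epochs, can give a constant stream of payments an infinite present value.

## 6. THREE COUNTEREXAMPLES

In these examples the transitions are deterministic, the sojourn times equal one, and $W\equiv1$. The *factor* of a transition is $e^{-I}$.

**Example 6.1.** *Theorems 4.3 and 4.5 fail if $\Phi$ is replaced by $\mathbb F$.* Let $S=\mathbb Z\cup\{\partial\}$, with the following transitions.

- From $n\ge0$, the controller moves either to $n+1$ with factor $1/2$, or to $-(2n+1)$ with factor $1$.
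- From $-j$, with $j\ge2$, the system moves to $-j+1$ with factor $2$.
- From $-1$ and from $\partial$, it moves to $\partial$ with factor $1/2$.

Under any $f\in\mathbb F$ and from any state, the factors are eventually $1/2$. So $\varrho(f,s)=1/2$ for all $f$ and $s$. But jumping from $n$ shows that $H^{3n+1}1(0)\ge2^n$.

**Example 6.2.** *One cannot take $\beta=1$ in Theorem 4.5(a), even with two controls.* Let $S=\{0,1,2,\dots\}$. From $n$, the controller moves either to $n+1$ with factor $1/2$, or to $0$ with factor $2^n(n+1)/(n+2)$.

Given $\varphi\in\Phi$, let $q_n$ be the probability that an excursion from $0$ ends with a return from $n$. The expected discount factor at the first return, counted as zero if there is no return, is

$$d=\sum_nq_n\frac{n+1}{n+2}<1 .$$

Hence $U^\varphi(0)\le2/(1-d)$ and $U^\varphi(n)\le2+2^nU^\varphi(0)$, so all these values are finite. However, the selector that first returns from $n$ has $U^f(0)\ge n+2$. By (8), no weight satisfies (7) with $\gamma<1$.

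**Example 6.3.** *Compactness is needed in Theorem 4.7, and the supremum over $\Phi$ in Theorem 4.3 need not be attained.* Take one state and the controls $a=2,3,\dots$, with factors $1-1/a$. Every randomized stationary policy has growth rate less than one, while $H^n1=1$ for all $n$.
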